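# A projection method for vector equilibrium and fixed point problems under a Minty condition: strong convergence, and uniform rates for polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a projection method for finding a common solution of a strong vector equilibrium problem and a multivalued fixed point problem in a Hilbert space. Strong convergence is proved under a Minty-type condition, cone convexity, separate cone semicontinuity and quasi-nonexpansiveness. The compactness, directedness and joint continuity assumed by Wang, Zhang and Huang are not needed. Each iteration selects $N$ test points by an approximate global search.

Suppose in addition that the mapping is $*$-nonexpansive and that the bifunction is the sum of a monotone part and a weakly upper semicontinuous part, as in their setting. If $N$ linear relations describe the ordering cone and the search has a fixed relative accuracy, then the best of $k$ iterates is within $O(k^{-1/2})$ of the solution set, and convergence is linear for pseudomonotone problems. The constants depend only on that accuracy and on the distance from the anchor point to the limit. No error bound is assumed. The proof rests on a Helly-type theorem that does not involve the dimension. For every nonzero pointed cone, the method has no uniform rate with fewer test points.

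**MSC:** 65K15; 47J25; 90C33; 52A35

**Keywords:** Vector equilibrium problem; Fixed point problem; Helly-type theorem; Rate of convergence

## 1 Introduction

Let $X$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $C$ be a closed convex cone in a real Hausdorff topological vector space $Z$. Given $f:X\times X\to Z$ that vanishes on the diagonal, the strong vector equilibrium problem of Ansari, Oettli and Schläger [1] asks for $x^*\in X$ with

$$\text{(SVEP)}\quad f(x^*,y)\in C,\quad\forall y\in X.$$

The case $Z=\mathbb R$, $C=\mathbb R_+$ is the equilibrium problem of Blum and Oettli [2]. The associated Minty problem asks for $x^*\in X$ with

$$\text{(MVEP)}\quad f(y,x^*)\in -C,\quad\forall y\in X.$$

We write $\mathcal S_E$ and $\mathcal S_M$ for the two solution sets. For a multivalued mapping $S:X\to2^X$, put $\mathrm{Fix}(S)=\{x\in X:x\in S(x)\}$. Our aim is to approximate a point of

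$$\Omega=\mathcal S_E\cap\mathrm{Fix}(S).$$

In 2003, Iusem and Sosa [3] treated the scalar problem in $\mathbb R^n$ by projecting onto an almost most violated constraint of (MVEP). Huang, Wang and Mao [4] carried this method over to (SVEP), and in 2022 Wang, Zhang and Huang [5] added the fixed point constraint. Theorem 3.1 of [5] gives convergence to a point of $\Omega$ under a Minty-type condition and the following hypotheses:

- $X$ is compact and $C$ is pointed;
- $S$ is $*$-nonexpansive with compact convex values;
- $f$ is jointly $C$-continuous and is $C$-convex in its second variable;
- every nonempty set $\{f(x,y):x\in X,\ \|x\|\le r\}$ is upward directed (their assumption (A4)).

No rate is given there.

For scalar problems, strong convergence without compactness can be obtained from the outer approximation scheme of Haugazeau [6]; see Combettes [7]. Deng, Hu and Fang [8] did so for jointly weakly continuous bifunctions with a Minty solution. In 2026, Díaz Millán [9] combined this scheme with an approximate search for the most violated Minty constraint of a monotone variational inequality. Under strong monotonicity, that method has a best-iterate distance estimate of order $k^{-1/4}$.

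The estimates of the distance to the solution set that we know of rely on some such regularity. Borodin and Kopecká [10] obtain a linear rate for remote projections when the intersection has an interior point. The recent linear rates in [11, 12] assume an error bound. For (SVEP), Uderzo [13] derives error bounds from slope conditions.

In this paper we select $N$ Minty constraints at a time, according to the progress they produce and not the size of their violation. Let $\nu(C)$ be the number of linear inequalities and equations needed to describe $C$. We prove the following.

1. Under a Minty-type condition and assumptions (B1)–(B3) below, the method converges strongly on any closed convex $X$ and for any closed convex cone (Theorem 3.1). This covers every problem covered by [5, Theorem 3.1].
2. Under a further assumption (B4), which holds in the setting of [5], and for $N\ge\nu(C)$, the distances to $\Omega$ obey a bound free of any constant of $f$ or $S$ and of the dimension. For searches of fixed relative accuracy, convergence is linear if $\mathcal S_E\subseteq\mathcal S_M$ (Theorem 3.4).
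3. If $C\ne\{0\}$ is pointed and $N<\nu(C)$, no such bound holds, however the test points are chosen (Theorem 3.5).

The first result adapts known outer approximation arguments. The main contribution lies in the other two and in the Helly-type Theorem 3.3 behind them. Our rates count iterations, and each iteration contains a global search, as it does in [3–5, 9]. We make no claim about arithmetic cost.

Section 2 collects definitions and two known theorems. Section 3 contains the algorithms, their analysis and the examples showing sharpness.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The distance from $x$ to a set $K$ is $d(x,K)$, with $d(x,\emptyset)=+\infty$. The metric projection onto a nonempty closed convex set $K$ satisfies

$$\langle y-P_K(x),x-P_K(x)\rangle\le0,\quad\forall y\in K.\tag{2.1}$$

We denote by $C^*$ the set of continuous linear functionals on $Z$ that are nonnegative on $C$. The cone $C$ is pointed if $C\cap(-C)=\{0\}$.

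**Definition 2.1** ([14]) A mapping $g:X\to Z$ is called

(i) $C$-l.s.c. if, for each $x_0\in X$ and each neighborhood $V$ of $0$ in $Z$, one has $g(x)\in g(x_0)+V+C$ for all $x\in X$ near $x_0$;

(ii) $C$-u.s.c. if $-g$ is $C$-l.s.c., and $C$-continuous if it has both properties;

(iii) $C$-convex if $g(tx+(1-t)y)\in tg(x)+(1-t)g(y)-C$ for all $x,y\in X$ and $t\in[0,1]$.

*Remark 2.1* If $g$ is $C$-l.s.c., then $\{x:g(x)\in-C\}$ is closed. Indeed, if $g(x_0)+V$ misses $-C$, so does $g(x_0)+V+C$. Likewise, $\{x:g(x)\in C\}$ is closed if $g$ is $C$-u.s.c. For $\varphi\in C^*$, the real function $\varphi\circ g$ inherits each property of Definition 2.1 in the usual scalar sense.

From now on, $S$ has nonempty closed convex values, and

$$Tx=P_{S(x)}(x),\quad x\in X.$$

Thus $x\in\mathrm{Fix}(S)$ exactly when $Tx=x$.

**Definition 2.2** (see [5]) The mapping $S$ is $*$-nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in X$.

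**Definition 2.3** For a closed convex cone $D\subseteq Z$, let $\nu(D)$ be the least value of $m+q$ over all representations

$$D=\{z\in Z:\xi_i(z)\ge0\ (1\le i\le m),\ \ \zeta_j(z)=0\ (1\le j\le q)\},\tag{2.2}$$

where $m\ge1$, $q\ge0$, and $\xi_i,\zeta_j$ are continuous linear functionals. If there is no such representation, put $\nu(D)=\infty$. We call $D$ polyhedral if $\nu(D)<\infty$.

For example, $\nu(\mathbb R^m_+)=m$. The value is infinite for the Lorentz cone in $\mathbb R^3$ and for every pointed cone in an infinite-dimensional space.

We need the compact case of the existence theorem of Blum and Oettli.

**Theorem 2.1** ([2, Theorem 1]) *Let $B$ be a nonempty compact convex subset of a real Hausdorff topological vector space. Let $G_1,G_2:B\times B\to\mathbb R$ vanish on the diagonal and be convex in the second variable. Assume that*

(i) *$G_1(x,y)+G_1(y,x)\le0$, and $G_1$ is lower semicontinuous in the second variable and upper semicontinuous along line segments in the first;*

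(ii) *$G_2$ is upper semicontinuous in the first variable.*

*Then some $x\in B$ satisfies $G_1(x,y)+G_2(x,y)\ge0$ for all $y\in B$.*

**Theorem 2.2** (Straszewicz; [15, Theorem 18.6]) *Every extreme point of a closed convex set in a finite-dimensional space is a limit of exposed points of that set.*

## 3 Main results

The following assumptions are in force throughout this section.

(B1) $\|Tx-p\|\le\|x-p\|$ for all $x\in X$ and $p\in\mathrm{Fix}(S)$.

(B2) For each $x\in X$, $f(x,\cdot)$ is $C$-convex and $C$-l.s.c.

(B3) For each $y\in X$, the restriction of $f(\cdot,y)$ to any line segment in $X$ is $C$-u.s.c.

The next assumption is used only where it is mentioned.

(B4) $S$ is $*$-nonexpansive and $f=g+h$, where $g$ and $h$ vanish on the diagonal and satisfy (B2) and (B3). Moreover, $g(x,y)+g(y,x)\in-C$ for all $x,y\in X$, and each $h(\cdot,y)$ is $C$-u.s.c. on bounded subsets of $X$ for the weak topology.

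*Remark 3.1* The hypotheses of [5, Theorem 3.1] imply (B1)–(B4) with $g=0$, because the weak and norm topologies agree on a compact set. The choice $h=0$ admits monotone problems with no weak continuity in the first variable.

For $y\in X$ and $Y=(y_1,\dots,y_N)\in X^N$, define

$$L_f(y)=\{x\in X:f(y,x)\in-C\},$$

$$M(y)=\{x\in L_f(y):\|x-Ty\|\le\|x-y\|\},\qquad M(Y)=\bigcap_{i=1}^NM(y_i).$$

The inequality in $M(y)$ is the usual cut of hybrid methods [16]. It is equivalent to

$$\langle y-Ty,x-y\rangle\le-\tfrac12\|y-Ty\|^2.\tag{3.1}$$

Together with (B2), this shows that all these sets are closed and convex. By (B1),

$$L_f(y)\cap\mathrm{Fix}(S)\subseteq M(y).\tag{3.2}$$

Also, $\mathrm{Fix}(S)$ is the set of $x\in X$ satisfying (3.1) for all $y\in X$, so it is closed and convex.

**Lemma 3.1** *Let $x\in X$. If $x\in M(y)$ for all $y\in X$ in a neighborhood of $x$, then $x\in\Omega$. In particular, $\mathcal S_M\cap\mathrm{Fix}(S)\subseteq\Omega$.*

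*Proof* From $x\in M(x)$ we get $Tx=x$. Let $y\in X$ and $y_t=x+t(y-x)$. For small $t>0$ we have $f(y_t,x)\in-C$, so

$$0=f(y_t,y_t)\in tf(y_t,y)+(1-t)f(y_t,x)-C\subseteq tf(y_t,y)-C.$$

Hence $f(y_t,y)\in C$. Letting $t\to0$ and using (B3) gives $f(x,y)\in C$. The last assertion follows from (3.2). □

**Algorithm 3.1**

**Step 0.** Choose an anchor $u\in\mathcal H$, an integer $N\ge1$, and numbers $\theta_k\in[0,1)$ with $\sum_k\theta_k=\infty$. Put $x^0=P_X(u)$ and $k=0$.

**Step 1.** Put $r_k=\|x^k-u\|$, $\rho_k=\max_{j\le k}\|x^j\|$, and

$$X^k=\{x\in X:\|x\|\le\rho_k+1\},\qquad Q_k=\{x\in X:\langle x-x^k,u-x^k\rangle\le0\}.$$

**Step 2.** For $Y\in(X^k)^N$, let

$$\gamma_k(Y)=\min\{1,\ d(u,Q_k\cap M(Y))^2-r_k^2\},$$

and let $\Gamma_k$ be the supremum of $\gamma_k$. Find test points $Y^k\in(X^k)^N$ with $\gamma_k(Y^k)\ge\theta_k\Gamma_k$.

**Step 3.** If $Q_k\cap M(Y^k)=\emptyset$, stop. Otherwise compute

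$$x^{k+1}=P_{Q_k\cap M(Y^k)}(u).$$

**Step 4.** Increase $k$ by one and go to **Step 1**.

Expanding the square gives the basic inequality

$$\|x-u\|^2\ge r_k^2+\|x-x^k\|^2,\quad\forall x\in Q_k.\tag{3.3}$$

**Lemma 3.2** *Every step of Algorithm 3.1 can be carried out.*

*Proof* The set $X^k$ contains $x^k$, and $0\le\gamma_k\le1$ by (3.3). If $\Gamma_k=0$, any $Y$ is acceptable. Otherwise $\theta_k\Gamma_k<\Gamma_k$, so an acceptable $Y$ exists. The set in Step 3 is closed and convex. □

Let $L_\infty$ be the intersection of the sets $L_f(y)$ over all test points $y$ selected during the run, and put

$$F=L_\infty\cap\mathrm{Fix}(S).$$

This set is closed and convex, and it contains $\mathcal S_M\cap\mathrm{Fix}(S)$.

**Proposition 3.1** *For any choice of test points in $X$, the following hold as long as the iterates are defined:*

(i) $F\subseteq Q_k\cap M(Y^k)$ *and* $r_k\le d(u,F)$;

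(ii) $\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2$;

(iii) *if $\{x^k\}$ is infinite and has a weak cluster point $\bar x\in F$, then $x^k\to\bar x=P_F(u)$.*

*Proof* (i) By (3.2), $F\subseteq M(Y^k)$. By (2.1), $Q_0=X$ and $Q_k\cap M(Y^k)\subseteq Q_{k+1}$. The inclusion follows by induction, and (3.3) then gives the bound on $r_k$.

(ii) Apply (3.3) to $x^{k+1}\in Q_k$.

(iii) The sequence $\{r_k\}$ is nondecreasing. By (i) and the weak lower semicontinuity of the norm,

$$\|\bar x-u\|\le\lim_kr_k\le d(u,F)\le\|\bar x-u\|.$$

Thus $\bar x=P_F(u)$. Since $\bar x\in Q_k$, (3.3) yields $\|x^k-\bar x\|^2\le\|\bar x-u\|^2-r_k^2\to0$. □

We can now prove convergence. The passage to a subsequence in part (I) follows the argument of [10, Theorem 3].

**Theorem 3.1** *Under (B1)–(B3), the following are equivalent for a run of Algorithm 3.1:*

(a) $L_\infty\cap\mathrm{Fix}(S)\neq\emptyset$;

(b) *the algorithm does not stop and $\{x^k\}$ is bounded;*

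(c) *the algorithm does not stop and $\{x^k\}$ converges strongly.*

*In this case the limit is $\bar x=P_F(u)$, and $\bar x\in\mathcal S_E\cap\mathrm{Fix}(S)$.*

*Proof* Proposition 3.1(i) shows that (a) implies (b), and (c) clearly implies (b). Assume (b). We derive all remaining assertions in three steps.

(I) *Some weak cluster point $\bar x$ lies in $M(y)$ for every $y\in\bigcup_lX^l$.*

By Steps 2 and 3,

$$\theta_k\Gamma_k\le r_{k+1}^2-r_k^2.\tag{3.4}$$

So $\sum_k\theta_k\Gamma_k<\infty$, while $\sum_k\theta_k=\infty$. Hence there is a subsequence with $\Gamma_{k_j}\to0$ and $x^{k_j}\rightharpoonup\bar x\in X$. Let $y\in X^l$ and $k\ge l$. Then $y\in X^k$, and (3.3) gives

$$\Gamma_k\ge\gamma_k(y,\dots,y)\ge\min\{1,d(x^k,M(y))^2\}.$$

Therefore $d(x^{k_j},M(y))\to0$. As $M(y)$ is weakly closed, $\bar x\in M(y)$.

(II) $\bar x\in\Omega$.

We have $\|\bar x\|\le\sup_k\rho_k<\infty$. Every $y\in X$ with $\|y-\bar x\|<1$ therefore belongs to some $X^l$, and Lemma 3.1 applies.

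(III) $x^k\to\bar x=P_F(u)$.

All test points lie in $\bigcup_lX^l$. By (I) and (II), $\bar x\in F$. This proves (a), and Proposition 3.1(iii) proves (c). □

Condition (a) can be guaranteed before the run.

**Corollary 3.1** *Suppose that some $p\in\mathrm{Fix}(S)$ satisfies*

$$f(y,p)\in-C\quad\text{for all }y\in X\text{ with }\|y\|\le\|u\|+\|p-u\|+1,\tag{3.5}$$

*as every $p\in\mathcal S_M\cap\mathrm{Fix}(S)$ does. Then every run of Algorithm 3.1 converges strongly to a point $\bar x\in\Omega$ with $\|\bar x-u\|\le\|p-u\|$.*

*Proof* We have $p\in Q_0$. If $p\in Q_j$ for all $j\le k$, then $\rho_k\le\|u\|+\|p-u\|$ by (3.3). Hence $p\in M(Y^k)$ by (3.5) and (3.2), so the algorithm continues and $p\in Q_{k+1}$. By induction $p\in F$, and Theorem 3.1 applies. □

If only convergence is wanted and $X$ is separable, the search can be omitted under slightly more continuity. We use a control sequence of the kind introduced by Browder [17]; see also [7].

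**Algorithm 3.2** Fix a dense sequence $\{a^j\}_{j\ge0}$ in $X$. Proceed as in Algorithm 3.1 with $N=1$, but replace Step 2 by

**Step 2′.** Take $Y^k=a^j$, where $2^j$ is the largest power of $2$ dividing $k+1$.

**Theorem 3.2** *In addition to (B1)–(B3), let $X$ be separable, let $S$ be $*$-nonexpansive, and let $f(\cdot,x)$ be $C$-l.s.c. for each $x\in X$. If $\mathcal S_M\cap\mathrm{Fix}(S)\ne\emptyset$, then Algorithm 3.2 converges strongly to $P_{\mathcal S_M\cap\mathrm{Fix}(S)}(u)\in\Omega$.*

*Proof* By Proposition 3.1, the sequence is infinite and bounded, and $\|x^{k+1}-x^k\|\to0$. By density and Remark 2.1, $L_\infty=\mathcal S_M$.

The point $a^j$ is used once in every $2^{j+1}$ consecutive iterations, so $d(x^k,M(a^j))\to0$ for each $j$. A weak cluster point $\bar x$ thus lies in every $M(a^j)$. The set $\{y\in X:\bar x\in M(y)\}$ is closed, since $T$ is continuous and $f(\cdot,\bar x)$ is $C$-l.s.c. Hence this set is $X$, and $\bar x\in\mathcal S_M\cap\mathrm{Fix}(S)=F$. Now apply Proposition 3.1(iii) and Lemma 3.1. □

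*Remark 3.2* These results compare with [5] as follows.

(i) The sets $L_\infty$ here and in [5] come from different algorithms. However, part (III) of the proof of [5, Theorem 3.1] shows that the limit obtained there satisfies (3.5) with $u=0$. So Corollary 3.1, with $u=0$, applies whenever that theorem does. Similarly, Theorem 3.2 applies whenever [5, Corollary 3.1] does.

(ii) Directedness is removed. It fails even for $X=[0,1]^2$, $C=\mathbb R^2_+$ and $f(x,y)=x-y$, as the points $(1,0)$ and $(0,1)$ show, although $(1,1)\in\mathcal S_M$.

(iii) Compactness is removed, and this requires a change of algorithm. For $f=0$ and single-valued $S$, the method of [5] is the Krasnoselskii–Mann iteration. That iteration can fail to converge strongly on a bounded closed convex subset of $\ell^2$ [18].

(iv) Theorem 3.1 needs neither joint continuity of $f$, nor continuity of $T$, nor pointedness of $C$. In the scalar case it also avoids the joint weak continuity of [8], although the subproblems in [8] are convex and our Step 2 is not.

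We turn to rates. For a closed convex cone $D\supseteq C$, put

$$\Omega(D)=\{x\in\mathrm{Fix}(S):f(x,y)\in D\ \ \forall y\in X\},$$

so that $\Omega(C)=\Omega$. For $\varphi\in C^*$ we write $\varphi f$ for $\varphi\circ f$. The next lemma is a standard step from [2].

**Lemma 3.3** *Assume (B4). Let $K\subseteq X$ be bounded, closed and convex, and let $\varphi\in C^*$. Then*

$$E_\varphi=\{x\in K\cap\mathrm{Fix}(S):\varphi f(x,y)\ge0\ \ \forall y\in X\}$$

*is weakly closed.*

*Proof* We claim that $\varphi f(x,\cdot)\ge0$ on $X$ if and only if

$$\varphi g(y,x)\le\varphi h(x,y),\quad\forall y\in X.\tag{3.6}$$

Necessity follows from $\varphi g(y,x)\le-\varphi g(x,y)$. Conversely, assume (3.6) and put $y_t=x+t(y-x)$ with $0<t<1$. By convexity,

$$0\le t\varphi g(y_t,y)+(1-t)\varphi g(y_t,x)\le t\varphi g(y_t,y)+(1-t)t\varphi h(x,y).$$

Dividing by $t$ and letting $t\to0$ proves the claim.

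On $K$, the left side of (3.6) is weakly lower semicontinuous in $x$, and the right side is weakly upper semicontinuous. Since $K\cap\mathrm{Fix}(S)$ is closed and convex, the lemma follows. □

The following Helly-type theorem is the key to the rates. It assumes no Minty solution, and the number of sets involved does not depend on $\dim\mathcal H$.

**Theorem 3.3** *Assume (B1)–(B4), and let $D\supseteq C$ be a closed convex cone with $\nu(D)\le N$. Let $K\subseteq X$ be nonempty, closed and convex with $\sup_{x\in K}\|x\|<\rho<\infty$. Put $B=\{x\in X:\|x\|\le\rho\}$. If*

$$K\cap M(Y)\ne\emptyset,\quad\forall Y\in B^N,$$

*then $K\cap\Omega(D)\ne\emptyset$.*

*Proof* We use the sets $E_\varphi$ of Lemma 3.3 and proceed in two steps.

(I) *For any $\varphi_1,\dots,\varphi_N\in C^*$, the set $\bigcap_iE_{\varphi_i}$ is nonempty.*

Let $\Delta=\{(z,\dots,z):z\in K\}\subseteq\mathcal H^N$ and $\Phi(Y)=d(Y,\Delta)^2$. The set $\Delta$ is closed and convex, so $\Phi$ is convex and continuous. For $Y,Y'\in B^N$, put

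$$G_1(Y,Y')=\sum_{i=1}^N\varphi_ig(y_i,y_i')+\langle y_1-Ty_1,y_1'-y_1\rangle+\Phi(Y')-\Phi(Y),$$

$$G_2(Y,Y')=\sum_{i=1}^N\varphi_ih(y_i,y_i').$$

The set $B^N$ is weakly compact. Since $T$ is nonexpansive, $I-T$ is monotone, and so $G_1(Y,Y')+G_1(Y',Y)\le0$. The function $G_1(Y,\cdot)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. The other hypotheses of Theorem 2.1 for the weak topology follow from (B4) and the continuity of $T$ and $\Phi$. We obtain $Y\in B^N$ such that

$$\sum_{i=1}^N\varphi_if(y_i,y_i')+\langle y_1-Ty_1,y_1'-y_1\rangle+\Phi(Y')\ge\Phi(Y),\quad\forall Y'\in B^N.\tag{3.7}$$

By hypothesis there is $z\in K\cap M(Y)$. Take $Y'=(z,\dots,z)$ in (3.7). Each term of the sum is nonpositive and $\Phi(Y')=0$. By (3.1),

$$-\tfrac12\|y_1-Ty_1\|^2\ge\Phi(Y).$$

Hence $Y=(x,\dots,x)$ for some $x\in K$ with $Tx=x$.

Now fix $i$ and $y\in X$. Since $\|x\|<\rho$, the point $x+t(y-x)$ lies in $B$ for small $t>0$. Let $Y'$ have this point in position $i$ and $x$ elsewhere. Then $\Phi(Y')\le t^2\|y-x\|^2$, so (3.7) and convexity give

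$$t\varphi_if(x,y)+t^2\|y-x\|^2\ge0.$$

Dividing by $t$ and letting $t\to0$ shows that $x\in E_{\varphi_i}$.

(II) $K\cap\Omega(D)\ne\emptyset$.

Write $D$ as in (2.2) with $m+q\le N$. Put $\zeta_0=-\sum_{j=1}^q\zeta_j$, which is $0$ if $q=0$. Since $C\subseteq D$, every $\zeta_j$ vanishes on $C$. For each integer $n\ge1$, the $m+q$ functionals

$$\xi_1+n\zeta_j\quad(0\le j\le q),\qquad\xi_i\quad(2\le i\le m)$$

therefore belong to $C^*$. By (I), with repetitions if $m+q<N$, there is $x_n\in K\cap\mathrm{Fix}(S)$ such that all of them are nonnegative on $f(x_n,X)$. Summing the first $q+1$ of them gives $x_n\in E_{\xi_1}$. Taking convex combinations then gives $x_n\in E_{\xi_1+l\zeta_j}$ for $0\le l\le n$.

Let $x$ be a weak cluster point of $\{x_n\}$. By Lemma 3.3, $x\in E_{\xi_i}$ for all $i$, and $x\in E_{\xi_1+l\zeta_j}$ for all $l\ge0$ and $0\le j\le q$. Letting $l\to\infty$ yields $\zeta_jf(x,y)\ge0$ for $0\le j\le q$ and all $y\in X$. These $q+1$ numbers have sum zero, so they all vanish. Thus $x\in K\cap\Omega(D)$. □

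**Corollary 3.2** *Assume (B1)–(B4) and $N\ge\nu(C)$. Then*

$$d(x,\Omega)\le\sup_{Y\in X^N}d(x,M(Y)),\quad\forall x\in X,$$

*with equality if $\mathcal S_E\subseteq\mathcal S_M$.*

*Proof* If a real number $r$ exceeds the supremum, apply Theorem 3.3 to $K=\{z\in X:\|z-x\|\le r\}$. If $\mathcal S_E\subseteq\mathcal S_M$, then $\Omega\subseteq M(Y)$ for every $Y$ by (3.2), which gives the reverse inequality. □

*Remark 3.3* For a scalar monotone variational inequality with $S=I$ and $N=1$, Theorem 3.3 is essentially the strong maximality property of Simons [19]. Corollary 3.2 then corresponds to the least slope formulas of [19, 20]. Working with the diagonal of a product space goes back to Pierra [21]. To our knowledge, the vector statement and the role of $\nu(C)$ are new.

**Theorem 3.4** *Assume (B1)–(B4), and consider a run of Algorithm 3.1 with $L_\infty\cap\mathrm{Fix}(S)\ne\emptyset$. Let $\bar x$ be its limit, $R=\|\bar x-u\|$ and $\Theta_k=\sum_{j<k}\theta_j$.*

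(i) *For every closed convex cone $D\supseteq C$ with $\nu(D)\le N$,*

$$\sum_{k=0}^\infty\theta_k\min\{1,d(x^k,\Omega(D))^2\}\le R^2.$$

*In particular, if $N\ge\nu(C)$ and $\Theta_k>R^2$, then*

$$\min_{j<k}d\big(x^j,\mathcal S_E\cap\mathrm{Fix}(S)\big)\le\frac R{\sqrt{\Theta_k}}.$$

(ii) *If $N\ge\nu(C)$ and $\mathcal S_E\subseteq\mathcal S_M$, then $\bar x=P_\Omega(u)$ and*

$$\|x^k-\bar x\|^2\le R^2\exp(R^2-\Theta_k),\quad\forall k\ge0.$$

*Proof* Let $D$ be as in (i). We first show that

$$\Gamma_k\ge\min\{1,\ d(u,Q_k\cap\Omega(D))^2-r_k^2\}.\tag{3.8}$$

There is nothing to prove if the right side is zero. Otherwise, let $s\ge0$ be smaller than the right side, and put

$$K=\{x\in Q_k:\|x-u\|^2\le r_k^2+s\}.$$

This set is closed and convex, contains $x^k$, and misses $\Omega(D)$. By (3.3), its points have norm at most $\rho_k+\sqrt s<\rho_k+1$. Theorem 3.3, with $B=X^k$, gives $Y\in(X^k)^N$ such that $K\cap M(Y)=\emptyset$. Then $\gamma_k(Y)\ge s$, and (3.8) follows.

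(i) By (3.8) and (3.3), $\Gamma_k\ge\min\{1,d(x^k,\Omega(D))^2\}$. Sum (3.4) and use $r_k\le R$ to get the first estimate. For $D=C$ and $\Theta_k>R^2$, some $j<k$ then has $\min\{1,d(x^j,\Omega)^2\}\le R^2/\Theta_k<1$. This is the second estimate.

(ii) Here $\Omega=\mathcal S_M\cap\mathrm{Fix}(S)$ is a closed convex subset of $F$ that contains $\bar x=P_F(u)$. So $\bar x=P_\Omega(u)$ and $d(u,\Omega)=R$. Put $\delta_k=R^2-r_k^2\ge0$. By (3.4) and (3.8),

$$\delta_{k+1}\le\delta_k-\theta_k\min\{1,\delta_k\}.$$

If $\delta_k\ge1$, then $\delta_{k+1}\le\delta_k-\theta_k$. If $\delta_k<1$, then $\delta_{k+1}\le e^{-\theta_k}\delta_k$. In both cases,

$$\delta_{k+1}e^{\delta_{k+1}}\le e^{-\theta_k}\delta_ke^{\delta_k}.$$

Hence $\delta_k\le R^2\exp(R^2-\Theta_k)$. Finally, $\|x^k-\bar x\|^2\le\delta_k$ by (3.3). □

*Remark 3.4*

(i) The inclusion $\mathcal S_E\subseteq\mathcal S_M$ holds when $f$ is pseudomonotone, that is, when $f(x,y)\in C$ implies $f(y,x)\in-C$. By Corollary 3.1, $R\le d(u,\mathcal S_M\cap\mathrm{Fix}(S))$.

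(ii) If $C$ is not polyhedral, part (i) still applies to all its outer approximations $D$ with $\nu(D)\le N$ at once. The algorithm does not need to know $D$.

(iii) Performing Step 2 with $\theta_k$ close to $1$ can be as hard as solving the problem. The theorem shows that any fixed relative accuracy $\theta_k\equiv\theta>0$ suffices, however ill-conditioned the problem is.

The algorithm of [5] admits no estimate of this kind, even for scalar monotone problems in the plane.

**Example 3.1** Let $X$ be the closed unit disc, $C=\mathbb R_+$, $S=I$ and $f(x,y)=\langle Ax,y-x\rangle$, where $A=\mathrm{diag}(1,\varepsilon)$ and $0<\varepsilon<1/8$. Then $\Omega=\mathcal S_M=\{0\}$, and all hypotheses of [5] hold.

Run [5, Algorithm 3.1] with $\lambda_k=0$ and $\mu_k=1/2$. It selects the maximizer $y^k=x^k/2$ of $f(\cdot,x^k)$ and moves halfway to $L_f(y^k)$. This gives

$$x^{k+1}=x^k-\alpha(x^k)Ax^k,\qquad\alpha(x)=\frac{\langle Ax,x\rangle}{4\|Ax\|^2}.$$

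The number $\alpha(x)$ depends only on the ratio $|x_1|:|x_2|$, and it takes every value in $[1/4,1/(4\varepsilon)]$. Choose a unit vector $x^0$ with $\alpha(x^0)=2/(1+\varepsilon)$. Each step then multiplies both $|x_1|$ and $|x_2|$ by $(1-\varepsilon)/(1+\varepsilon)$. For each fixed $k$, therefore, $d(x^k,\Omega)\to1$ as $\varepsilon\to0$.

We next show that the condition $N\ge\nu(C)$ is necessary for each nonzero pointed cone. Below, $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

**Lemma 3.4** *Let $C\ne\{0\}$ be pointed, let $1\le N<\nu(C)$, and put $n=N+1$. There are a finite-dimensional subspace $W\subseteq Z$, a linear functional $\tau$ on the space $\mathcal L$ of linear maps $\mathbb R^n\to W$, and a compact convex set $\mathcal U\subseteq\{U\in\mathcal L:\tau(U)=1\}$ such that*

(i) *$\tau(U)\le0$ for every $U\in\mathcal L$ with $Ue_1,\dots,Ue_n\in C$;*

(ii) *for any $v^1,\dots,v^N\in\mathbb R^n_+$, some $U\in\mathcal U$ satisfies $Uv^1,\dots,Uv^N\in C$.*

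*Proof* We shall choose $W$, equipped with any norm, and linear functionals $\eta_1,\dots,\eta_n$ on $W$ that are nonnegative on $C\cap W$. We then put

$$\tau(U)=-\sum_{i=1}^n\eta_i(Ue_i),\qquad\Lambda(w)=\sum_{i=1}^nw_i\eta_i\quad(w\in\mathbb R^n).$$

Property (i) is immediate. For (ii), it suffices to find $U$ with $\tau(U)=1$, $Uv^j\in C$ for all $j$, and $\|U\|\le\beta$, where $\beta$ does not depend on the vectors $v^j$. We can then take $\mathcal U=\{U:\tau(U)=1,\ \|U\|\le\beta\}$.

Since $N<n$, there is $w$ with $\|w\|_\infty=1$ orthogonal to all the $v^j$. Suppose that, for a constant $\sigma>0$ independent of the $v^j$,

$$\|\Lambda(w)\|\ge\sigma.\tag{3.9}$$

Choose $z\in W$ with $\Lambda(w)(z)=-1$ and $\|z\|\le1/\sigma$. Then $Uv=\langle w,v\rangle z$ has $\tau(U)=1$ and $Uv^j=0$, with a uniform bound on $\|U\|$, as required.

*Case 1: $\dim Z\ge n$.* Let $W$ be any $n$-dimensional subspace. The cone $C\cap W$ is closed and pointed, so its dual cone contains a basis $\eta_1,\dots,\eta_n$ of $W^*$. Then $\Lambda$ is injective, and (3.9) holds with one $\sigma$ for all $w$ with $\|w\|_\infty=1$.

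*Case 2: $\dim Z<n$.* Let $W=Z=Z_0\oplus Z_1$, where $Z_0=\operatorname{span}C$. Put $q=\dim Z_1$ and $m=n-q$. Then $m>\dim Z_0\ge1$. Fix $z_0$ in the relative interior $\operatorname{ri}C$, and let

$$\mathcal B=\{\eta\in C^*:\eta|_{Z_1}=0,\ \eta(z_0)=1\}.$$

This set is nonempty, compact and convex. A point $z\in Z_0$ lies in $C$ exactly when $\eta(z)\ge0$ for all $\eta\in\mathcal B$. It lies in $\operatorname{ri}C$ exactly when all these inequalities are strict.

If $\mathcal B$ had fewer than $m$ extreme points, we would have $\nu(C)\le m-1+q=N$. By Theorem 2.2, $\mathcal B$ therefore has $m$ distinct exposed points $\eta_1,\dots,\eta_m$. Subtracting a multiple of $z_0$ from an exposing vector, we find $b_i\in Z_0$ with

$$\eta_i(b_i)=0,\qquad\eta(b_i)>0\quad\forall\eta\in\mathcal B\setminus\{\eta_i\}.$$

Let $\zeta_1,\dots,\zeta_q$ be a basis of the functionals vanishing on $Z_0$. Put $\eta_{m+j}=\eta_1+\zeta_j$ and $b_{m+j}=b_1$ for $1\le j\le q$. For all $i\le n$ we now have $\eta_i\in C^*$, $b_i\in C$ and $\eta_i(b_i)=0$.

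The functionals $\eta_1,\eta_{m+1},\dots,\eta_n$ are linearly independent. Hence

$$\sigma=\min_{\|w\|_\infty=1}\max\{\|\Lambda(w)\|,|w_2|,\dots,|w_m|\}>0.$$

For $2\le l\le m$ and $i\ne l$, no element of $\mathcal B$ vanishes at both $b_i$ and $b_l$. So $\sigma b_i+b_l\in\operatorname{ri}C$. Fix $\lambda>0$ so large that, for all these pairs,

$$\lambda(\sigma b_i+b_l)-z_0\in C.$$

Return to the vector $w$ orthogonal to the $v^j$. If (3.9) holds, we are done. Otherwise $|w_l|\ge\sigma$ for some $l\in\{2,\dots,m\}$. Define

$$Uv=\lambda\sum_{i=1}^nv_ib_i-v_lz_0.$$

There are only finitely many such maps, and $\tau(U)=\eta_l(z_0)=1$. If $v\in\mathbb R^n_+$ is orthogonal to $w$, then $\sigma v_l\le\sum_{i\ne l}v_i$. We can thus choose $\alpha_i\ge0$ with $\sum_{i\ne l}\alpha_i=v_l$ and $\sigma\alpha_i\le v_i$. It follows that

$$Uv=\sum_{i\ne l}\Big[\alpha_i\big(\lambda(\sigma b_i+b_l)-z_0\big)+\lambda(v_i-\sigma\alpha_i)b_i\Big]\in C.$$

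In particular, $Uv^j\in C$ for all $j$. □

**Theorem 3.5** *Let $C\ne\{0\}$ be a closed convex pointed cone in $Z$, let $1\le N<\nu(C)$, and let $\varepsilon>0$. There are a finite-dimensional Hilbert space $\mathcal H$, a compact convex set $X\subseteq\mathcal H$, a bilinear $f$ with $f(x,y)=-f(y,x)$, and $u\in\mathcal H$ such that, with $S=I$,*

(i) *(B1)–(B4) hold, $\mathcal S_E=\mathcal S_M$, and $d(u,\Omega)=2$;*

(ii) *some compact convex $K\subseteq X$ meets $M(Y)$ for every $Y\in X^N$ but misses $\Omega$;*

(iii) *for every choice of test points $Y^k\in X^N$, the iterates of Step 3 satisfy $d(x^k,\Omega)\ge1-k\varepsilon$ for all $k$.*

*Proof* Take $n$, $\mathcal L$, $\tau$ and $\mathcal U$ from Lemma 3.4. Put

$$\mathcal H=\mathcal L\times\mathbb R^n,\qquad X=\{sU:0\le s\le1,\ U\in\mathcal U\}\times[0,1]^n,$$

$$f\big((U,v),(U',v')\big)=Uv'-U'v.$$

For $x=(U,v)$ let $t(x)=\tau(U)$, so that $0\le t\le1$ on $X$. Fix $p\in\mathcal U\times\{0\}$, and put $\pi(x)=x-t(x)p\in\ker t$ and $\kappa=\varepsilon/3$. Choose an inner product $\langle\cdot,\cdot\rangle_0$ on $\ker t$, scaled so that $\|\pi(x)\|_0^2\le\kappa$ on $X$. Equip $\mathcal H$ with

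$$\langle x,x'\rangle=t(x)t(x')+\langle\pi(x),\pi(x')\rangle_0,$$

and let $u=2p$.

(i) The assumptions hold with $g=f$ and $h=0$. Skew symmetry gives $\mathcal S_E=\mathcal S_M$, and $0\in\Omega$. If $(U,v)\in\Omega$, then testing with $(0,e_i)$ gives $Ue_i\in C$ for all $i$, so $\tau(U)\le0$. Thus $t=0$ on $\Omega$. It follows that $d(u,\Omega)=2$ and $d(x,\Omega)\ge t(x)$ on $X$.

(ii) Let $Y=((U_j,v^j))_{j=1}^N\in X^N$. Choose $U\in\mathcal U$ with $Uv^j\in C$ for all $j$. Then

$$(sU,0)\in M(Y),\quad\forall s\in[0,1].\tag{3.10}$$

So $K=\mathcal U\times\{0\}$ has the stated properties.

(iii) The run does not stop, since $0\in F$. We have $x^0=P_X(u)=p$. Write $t_k=t(x^k)$. As $t_0=1$, it is enough to prove $t_{k+1}\ge t_k-3\kappa$.

This is clear if $t_k<2\kappa$. Otherwise, (3.10) gives $z\in M(Y^k)$ with $t(z)=t_k-2\kappa$. Then

$$\langle z-x^k,u-x^k\rangle=-2\kappa(2-t_k)-\langle\pi(z)-\pi(x^k),\pi(x^k)\rangle_0\le-2\kappa+2\kappa=0.$$

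Thus $z\in Q_k\cap M(Y^k)$, and

$$(2-t_{k+1})^2\le r_{k+1}^2\le\|z-u\|^2\le(2-t_k+2\kappa)^2+\kappa\le(2-t_k+3\kappa)^2.$$

This gives the required inequality. □

Combining Theorems 3.4 and 3.5 gives an exact criterion.

**Corollary 3.3** *Fix a closed convex pointed cone $C\neq\{0\}$, an integer $N\ge1$, and parameters $\{\theta_k\}$ as in Step 0. Consider all problems and anchors, in all Hilbert spaces, that satisfy (B1)–(B4) and $d(u,\mathcal S_M\cap\mathrm{Fix}(S))\le2$. Then $\min_{j\le k}d(x^j,\Omega)\to0$ uniformly over all runs of Algorithm 3.1 on these problems if and only if $N\ge\nu(C)$.*

Finally, the order $k^{-1/2}$ in Theorem 3.4(i) cannot be improved, already for $C=\mathbb R_+$, $S=I$ and $N=1$.

**Example 3.2** Let $\theta_k\equiv\theta\in(0,1)$, and choose $c\in(0,1/2]$ with $\theta(1+c)^2\le1$. Fix $n\ge2$ and put $a=n^{-1/2}$. Let $X$ be the closed ball of radius $2$ about $u=0$ in $\mathbb R^{n+1}$, with orthonormal basis $e_0,\dots,e_n$. Put

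$$p^k=a(e_1+\dots+e_k)\quad(0\le k\le n),\qquad y^k=a(e_0+e_{k+1})\quad(0\le k<n).$$

For $k<n$, let $O_k$ be the union of the open ball of radius $a/2$ about $p^k$ and the open ball of radius $ca$ about $y^k$. These sets are pairwise disjoint and lie in the interior of $X$. Define

$$f(x,y)=\sum_{k=0}^{n-1}d(x,\mathbb R^{n+1}\setminus O_k)\,(x_{k+1}-y_{k+1}).$$

Then (B1)–(B4) hold, and no point of any $O_k$ solves (SVEP).

If $y\in O_j$, then $M(y)=\{x\in X:x_{j+1}\ge y_{j+1}\}$ and $y_{j+1}\le(1+c)a$. For $y$ outside all these sets, $M(y)=X$. Hence $(1+c)p^n\in\mathcal S_M$, and $R\le3/2$ for every run.

We have $x^0=p^0$. Suppose that $x^k=p^k$ with $k<n$. For $y\in O_j$, raising coordinate $j+1$ of $p^k$ to $(1+c)a$ produces a point of $Q_k\cap M(y)$. So $\Gamma_k\le(1+c)^2a^2$.

On the other hand, $y^k\in X^k$, and (3.3) shows that $p^{k+1}$ is the point of $Q_k\cap M(y^k)$ nearest to $0$. Thus $\gamma_k(y^k)=a^2\ge\theta\Gamma_k$. The test point $y^k$ is therefore acceptable and gives $x^{k+1}=p^{k+1}$. Along this run,

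$$\min_{k<n}d(x^k,\Omega)\ge\frac1{2\sqrt n}.$$

## 4 Conclusions

Under a Minty-type condition and (B1)–(B3), Algorithm 3.1 converges strongly to a common solution of the vector equilibrium and fixed point problems. It needs none of the compactness, directedness and joint continuity assumed in [5].

Under (B4) and with at least $\nu(C)$ test points, it also satisfies distance estimates that require no error bound and involve no constant of $f$ or $S$. For searches of fixed relative accuracy, the best-iterate order is $k^{-1/2}$, which is attained already in the scalar case, and convergence is linear for pseudomonotone problems. For nonzero pointed cones the threshold $\nu(C)$ is exact. Among these cones, the polyhedral ones are precisely those for which the method has a uniform rate with finitely many test points.
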